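# SPOSE: Soft-Pair Orthogonalized Semiparametric Estimation, and Why GBOSE Can Be Stabilized with Two Arms but Not with Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Semiparametric contextual bandits remove an arbitrary confounder by randomizing. GBOSE (Chowdhury et al., 2023) does this by tossing a fair coin between two arms, and its design matrix receives the same update whichever way the coin lands. We ask whether that matrix is therefore essentially deterministic. With two arms it is, on every context sequence, once the confidence radius is large enough. With three arms this fails for every radius and ridge parameter. The estimate can then be off by $\Omega(\sqrt d)$ standard errors in a fixed direction, and no tuning brings the worst-case regret below order $d\sqrt T$. We give an explicit pair distribution that, for any number of arms, keeps the design within distance $\tau\le d^{-1/2}$ of a deterministic matrix. Its regret is $\tilde O(d^{3/4}\sqrt{T/\tau})$ for large $T$, and we prove that this rate is optimal up to logarithms.

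## 1 Introduction

A mobile health service or a news recommender learns while it acts, and its records are later used to report how well each treatment worked. Two things are wanted from such a system. It should lose little reward, and the experiment it ends up running should not be an accident of its early observations. When the second property fails, least-squares estimates can be biased and their usual error bars misleading.

Contextual bandits formalize the first goal. In the semiparametric model, the reward is linear in the features of the chosen arm, up to an arbitrary confounder shared by all arms (Greenewald et al., 2017; Krishnamurthy et al., 2018; Kim and Paik, 2019). The BOSE algorithm of Krishnamurthy et al. (2018) has regret $\tilde O(d\sqrt T)$, and with two arms it samples by a fair coin. GBOSE (Chowdhury et al., 2023) extends that coin to $N$ arms. It discards the arms that are provably worse and randomizes between the two survivors that are farthest apart. In the regret analysis, the extension costs only a factor 4 in one inequality.

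The second goal is formalized by *stability*: the design matrix should be close to a nonrandom matrix (Lai and Wei, 1982). GBOSE looks unusually well placed here. Its centered feature is $\pm z$ for a vector $z$ fixed before the toss, so the update $zz^\top$ ignores the outcome. Its farthest-pair rule does not use the rewards either. Chance can reach the design only through the filter. This suggests our question:

> Is the design matrix of GBOSE essentially deterministic, and does the answer survive the passage from two arms to many?

We show that the answer changes between two arms and three. With two arms, a large confidence radius makes the design stable on every context sequence (Theorem 7). With three arms, no radius does so, and the factor $\sqrt d$ in the confidence bound is needed even for a single fixed direction (Theorem 8). As a consequence, the $d\sqrt T$ regret of GBOSE cannot be improved by tuning (Corollary 9).

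The failure comes from the way GBOSE filters arms, and it can be repaired. We propose Soft-Pair Orthogonalized Semiparametric Estimation (SPOSE), which keeps the coin, the estimator and the per-round cost of GBOSE. It is stable for every $N$ (Theorem 5), and its regret is the least possible at its level of stability, up to logarithms (Theorem 6). In particular, it has regret $\tilde O(d\sqrt T)$ together with error bars that need no inflation by $d$ or $\log T$. Throughout, $\tilde O$ hides logarithmic factors, including $\log N$.

## 2 Preliminaries

At time $t\le T$ the learner sees vectors $b_{t,1},\dots,b_{t,N}\in\mathbb R^d$, where $N\ge2$. It draws an arm $a_t$ from a distribution $\pi_t$ and receives
$$r_t=b_{t,a_t}^\top\mu+v(t)+\varepsilon_t .$$
If $a_t^*$ maximizes $b_{t,i}^\top\mu$, the cumulative regret is $R(T)=\sum_t(b_{t,a_t^*}-b_{t,a_t})^\top\mu$.

**Assumption 1.** The context sequence is arbitrary but fixed in advance. In each round the learner announces $\pi_t$, which it may choose at random. The environment then chooses $v(t)$ and a conditionally centered noise $\varepsilon_t$, knowing the history and $\pi_t$. Finally $a_t$ is drawn.

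**Assumption 2.** Each of $\|\mu\|_2$, $\|b_{t,i}\|_2$, $|v(t)|$ and $|\varepsilon_t|$ is at most 1.

The confounder is fully adaptive. The contexts are not, since an adaptive choice of contexts could make the design random by itself. Exogenous random contexts are covered by conditioning on them.

Let $\bar b_t=\mathbb E_{i\sim\pi_t}b_{t,i}$ and $X_t=b_{t,a_t}-\bar b_t$. The design matrix and the orthogonalized estimator are
$$B_t=\lambda I+\sum_{t'\le t}X_{t'}X_{t'}^\top,\qquad \hat\mu_t=B_t^{-1}\sum_{t'\le t}X_{t'}r_{t'} .$$
We take $\lambda=1$ unless stated otherwise. With $\zeta_t=\bar b_t^\top\mu+v(t)+\varepsilon_t\in[-3,3]$,
$$\hat\mu_t-\mu=B_t^{-1}(M_t-\lambda\mu),\qquad M_t=\sum_{t'\le t}X_{t'}\zeta_{t'} .\tag{1}$$
We write $\|x\|_A^2=x^\top Ax$ and call $\|x\|_{B_t^{-1}}$ the *standard error* in direction $x$.

For a pair $u=(k,l)\in[N]^2$, with $k=l$ allowed and $t$ suppressed, put
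$$z_u=(b_k-b_l)/2,\qquad m_u=(b_k+b_l)/2 .$$
A *pair algorithm* selects a pair $u_t$ and tosses a fair coin between its entries, so that $X_t=\pm z_{u_t}$.

GBOSE with radius $\gamma$ is the following pair algorithm. Call a vector $w$ *certified* if $\hat\mu_{t-1}^\top w>\gamma\|w\|_{B_{t-1}^{-1}}$. Arm $i$ survives if no difference $b_j-b_i$ is certified. Among pairs of survivors, $u_t$ maximizes $\|z_u\|_{B_{t-1}^{-1}}$.

We compare positive definite matrices in the metric $\rho(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F$ (Bhatia, 2007, Chapter 6). Note that $\rho(A,B)\le\tau$ implies $e^{-\tau}A\preceq B\preceq e^\tau A$. The *instability* of an algorithm on an instance is
$$\mathcal I=\inf_{A\succ0}\big(\mathbb E\,\rho(A,B_T)^2\big)^{1/2}.$$
If $B_T'$ comes from an independent run, the triangle inequality gives
$$\mathbb E\,\rho(B_T,B_T')^2\le4\mathcal I^2.\tag{2}$$

For $\delta\in(0,1)$ let $L=\log(10dNT/\delta)$. The letters $c$ and $C$ denote positive absolute constants. We use the elliptical potential bound (Abbasi-Yadkori et al., 2011) in the following form. If $A_0=I$ and $A_t=A_{t-1}+Q_t$, with $Q_t\succeq0$ and $\operatorname{tr}Q_t\le1$, then
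$$\sum_{t\le T}\operatorname{tr}(A_{t-1}^{-1}Q_t)\le2\log\det A_T\le2dL.\tag{3}$$

## 3 Related Works

Krishnamurthy et al. (2018) and Chowdhury et al. (2023) prove $\tilde O(d\sqrt T)$ regret and do not study the randomness of $B_T$. Without confounding, $\tilde O(\sqrt{dT})$ is attainable when arms are few (Chu et al., 2011). Kim et al. (2025) reach that rate under confounding when the arms do not change over time, and they attribute the weaker earlier bounds to a Cauchy–Schwarz step in the analysis. Corollary 9 shows that, for GBOSE with changing contexts, the loss lies in the algorithm itself.

Stability is known for UCB (Kalvit and Zeevi, 2021; Khamaru and Zhang, 2024), for LinUCB on the unit ball (Fan et al., 2025), and for a regularized EXP4 with i.i.d. contexts and an eigenvalue condition (Praharaj and Khamaru, 2025). The idea of stabilizing a policy by regularization appears in the last of these and in Halder et al. (2026). Our positive results need no distribution on the contexts and no eigenvalue condition, and they allow an adaptive confounder. Valid intervals can also be obtained by modifying the estimator (Deshpande et al., 2018), but this does not make the experiment itself reproducible.

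The closest trade-off is that of Chen and Lu (2026), refined by Wang et al. (2026), who ask about contextual extensions. For multi-armed bandits, they show that pull counts with standard deviation $\tau T$ cost regret of order $\sqrt T/\tau$. Our lower bound borrows from Chen and Lu the idea that low variability limits how fast an allocation can change with the gap. Our exponent of $\tau$ differs because the object differs: rounds without randomization do not enter $B_T$.

Lattimore (2023) showed that adaptively chosen covariates can inflate the least-squares error in one direction by $\sqrt d$. Theorem 8 likewise adds up small biases over many coordinates, but it must make GBOSE itself choose such covariates on a fixed context sequence. Scoring a pair by its total reward plus a bonus for its difference is used in dueling bandits (Di et al., 2024). The potential in our proofs is the S-divergence studied by Sra (2016).

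## 4 Proposed Method

This section describes SPOSE and proves its guarantees. The lemmas are used again for GBOSE in Section 5.

### 4.1 Algorithm

**Algorithm 1: SPOSE**

**Input:** $T$, $\delta\in(0,1)$, and a tolerance $0<\tau\le d^{-1/2}$.

**Set**, for a small absolute constant $c_0$,
$$\alpha=\frac{\tau}{\sqrt d\,L},\qquad \eta=\frac{\alpha T}{d},\qquad \beta=\frac{c_0\tau\sqrt{\alpha T}}{dL},\qquad \omega=\frac{c_0\tau^2}{dL^2}.$$

**Initialize** $\hat\mu_0=0$ and $B_0=G=I$. **For** $t=1,\dots,T$:

1. Observe the contexts. Let $u^\circ$ be the first pair maximizing $\|z_u\|_{G^{-1}}$.
2. *Forced round.* If $\|z_{u^\circ}\|^2_{G^{-1}}>\omega$, take $u_t=u^\circ$ and add $z_{u^\circ}z_{u^\circ}^\top$ to $G$.
3. *Free round.* Otherwise, with probability $\alpha$ draw $u_t\in[N]^2$ from
$$p_t(u)\propto\exp\Big(\beta\,\hat\mu_{t-1}^\top m_u+\eta\|z_u\|^2_{B_{t-1}^{-1}}\Big).\tag{4}$$
With probability $1-\alpha$ take $u_t=(\hat a_t,\hat a_t)$, where $\hat a_t$ maximizes $\hat\mu_{t-1}^\top b_{t,i}$.
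4. Toss a fair coin between the entries of $u_t$, observe $r_t$, and update $B_t$ and $\hat\mu_t$.

**Forced rounds.** These depend only on the contexts. They ensure that no single random decision can move the design by much.

**Choosing the pair.** Rule (4) replaces both the filter and the farthest-pair step, and it needs the same $O(N^2)$ pairwise distances. A run that has measured a direction too little gives that same direction a larger bonus. Different runs therefore correct their discrepancies.

**Greedy rounds.** These have $X_t=0$. They collect reward without changing the design.

### 4.2 Proofs

We measure the discrepancy between two designs by
$$D(A,B)=\log\det\tfrac{A+B}2-\tfrac12\log\det A-\tfrac12\log\det B .$$
Part (b) of the first lemma is a known contraction property (Sra, 2016), which we prove for completeness.

**Lemma 1.** Let $A,B\succ0$ and $P,Q\succeq0$.

(a) If $\tau\le1$ and $D(A,B)\le\tau^2/10$, then $\rho(A,B)\le\tau$.

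(b) $D(A+zz^\top,B+zz^\top)\le D(A,B)$ for every $z$.

(c) $4[D(A+Q,B+P)-D(A,B)]\le\operatorname{tr}[(A^{-1}-B^{-1})(P-Q)]+(\operatorname{tr}B^{-1}P)^2+(\operatorname{tr}A^{-1}Q)^2$.

*Proof.* (a) Let $e^{x_i}$ be the eigenvalues of $A^{-1}B$. Then $\rho^2=\sum x_i^2$ and $D=\sum\log\cosh(x_i/2)\ge\frac19\sum\min(x_i^2,1)$.

(b) Assume $z\ne0$. Put $w_A=\|z\|^2_{A^{-1}}$, $w_B=\|z\|^2_{B^{-1}}$, $y=(A+B)^{-1}z$ and $w=y^\top z$. By Cauchy–Schwarz,
$$w^2/w_A+w^2/w_B\le\|y\|_A^2+\|y\|_B^2=w,$$
so $2w\le\sqrt{w_Aw_B}$. The change in $D$ is $\log(1+2w)-\frac12\log[(1+w_A)(1+w_B)]\le0$.

(c) For $Y\succeq0$ we have $\operatorname{tr}Y-\frac12(\operatorname{tr}Y)^2\le\log\det(I+Y)\le\operatorname{tr}Y$. Apply the upper bound to the increment of $\log\det(A+B)$ and the lower bound to the other two increments. Then use $(A+B)^{-1}\preceq\frac14(A^{-1}+B^{-1})$, which is the operator convexity of the inverse. ∎

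The next lemma is a finite-sample form of the argument of Lai and Wei (1982).

**Lemma 2.** Consider any pair algorithm. Fix nonrandom $t$, $A\succ0$, $x\in\mathbb R^d$, $\tau\le1$, $s>0$ and $\delta'\in(0,1)$. Outside an event of probability at most $2e^{-s^2/2}+\delta'$, the inequality $\rho(A,B_t)\le\tau$ implies
$$|x^\top(\hat\mu_t-\mu)|\le\Big(1+9s+20\tau\sqrt{d\log(2d/\delta')}\Big)\|x\|_{B_t^{-1}} .$$

*Proof.* Each coin is tossed after the pair and $\zeta$ are fixed. Hence $\mathbb E\exp(y^\top M_t-\frac92\|y\|^2_{B_t})\le1$ for every fixed $y$. By Chernoff's method,
$$\mathbb P\big(|y^\top M_t|>3e^{\tau/2}s\|y\|_A,\ B_t\preceq e^\tau A\big)\le2e^{-s^2/2}.$$
Apply this to $y=A^{-1}x$. Apply it also to the $d$ columns of $A^{-1/2}$, with $s$ replaced by $s'=\sqrt{2\log(2d/\delta')}$, to obtain $\|M_t\|_{A^{-1}}\le3e^{\tau/2}s'\sqrt d$. By (1),
$$|x^\top(\hat\mu_t-\mu)|\le|x^\top A^{-1}M_t|+(e^\tau-1)\|x\|_{A^{-1}}\|M_t\|_{A^{-1}}+\|x\|_{B_t^{-1}} .$$
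Finally use $\|x\|_{A^{-1}}\le e^{\tau/2}\|x\|_{B_t^{-1}}$. ∎

A union bound over at most $TN^3$ vectors gives the following.

**Corollary 3.** Let $A_0,\dots,A_{T-1}\succ0$ be nonrandom, let $\tau\le d^{-1/2}$, and put $\kappa=60\sqrt L$. There is an event $\mathcal E$ of probability at least $1-\delta/4$ on which, whenever $\rho(A_{t-1},B_{t-1})\le\tau$,
$$|x^\top(\hat\mu_{t-1}-\mu)|\le\kappa\|x\|_{B_{t-1}^{-1}}\quad\text{for all vectors }x=b_i-m_u\text{ of round }t.$$

These vectors include every difference of two arms. We next show that (4) has a covering property like that of the farthest pair (Chowdhury et al., 2023, Proposition 7), although no arm is filtered out.

**Proposition 4.** Let $\|\cdot\|$ come from an inner product, and let $p(u)\propto e^{F(u)}$ with $F(u)=\beta\theta^\top m_u+\eta\|z_u\|^2$. For every arm $i$,
$$2\beta\,\mathbb E_p\,\theta^\top(b_i-m_u)+\eta\,\mathbb E_p\|b_i-m_u\|^2\le3\eta\,\mathbb E_p\|z_u\|^2+8\log N .$$

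*Proof.* The entropy of $p$ is at most $2\log N$, so $\max F\le\mathbb E_pF+2\log N$. For $u=(k,l)$, the parallelogram law gives
$$\max F\ge\frac{F(k,i)+F(l,i)}2=\frac\beta2\theta^\top(m_u+b_i)+\frac\eta4\big(\|b_i-m_u\|^2+\|z_u\|^2\big).$$
Average over $u\sim p$ and rearrange. ∎

**Theorem 5.** For every instance there are nonrandom matrices $A_t$, depending only on $\mu$, the contexts and the inputs, such that with probability at least $1-\delta$ SPOSE satisfies
$$\max_{t\le T}\rho(A_t,B_t)\le\tau\qquad\text{and}\qquad R(T)\le C\Big(d^{3/4}L^{3/2}\sqrt{T/\tau}+d^2L^3/\tau^2\Big).$$

*Proof.* **The comparison sequence.** Let $A_0=I$. In a forced round, $A$ receives the same update as $B$. In a free round, define $q_t$ by (4) with $(\mu,A_{t-1})$ in place of $(\hat\mu_{t-1},B_{t-1})$, and add $Q_t=\alpha\,\mathbb E_{q_t}z_uz_u^\top$. Write $P_t=X_tX_t^\top$.

Below, sums over $t$ range over free rounds, and $\mathbb E_t$ conditions on the first $t-1$ rounds. Within round $t$ we drop the index $t-1$ from $A$, $B$ and $\hat\mu$. Put
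$$w_A(u)=\|z_u\|^2_{A^{-1}},\qquad w_B(u)=\|z_u\|^2_{B^{-1}},\qquad V_t=\mathbb E_{p_t}w_B+\mathbb E_{q_t}w_A+L/\eta .$$
Since $G\preceq A$ and $G\preceq B$, both $w_A$ and $w_B$ are at most $\omega$ in a free round.

By (3), $\sum\alpha\mathbb E_{q_t}w_A\le2dL$ and $\sum w_B(u_t)\le2dL$. Also $\mathbb E_te^{-w_B(u_t)}\le\exp(-\frac\alpha2\mathbb E_{p_t}w_B)$. By Markov's inequality, with probability at least $1-\delta/4$,
$$\sum\alpha\mathbb E_{p_t}w_B\le6dL,\qquad\text{and hence}\qquad\sum\alpha V_t\le9dL.\tag{5}$$

**One free round.** Work on $\mathcal E$ and suppose $\rho(A,B)\le\tau$. Let $x_u=b_{a_t^*}-m_u$ and $\psi_u=(\hat\mu-\mu)^\top x_u$. Then $\mu^\top x_u\ge0$ and $|\psi_u|\le\kappa\|x_u\|_{B^{-1}}$. For small $c_0$,
$$\beta^2\kappa^2/\eta=3600c_0^2\tau^2/(dL)\le1,\tag{6}$$
so $2\beta|\psi_u|\le\frac\eta2\|x_u\|^2_{B^{-1}}+2$. Proposition 4 with $i=a_t^*$, applied to $p_t$ and to $q_t$, now gives
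$$\mathbb E_{p_t}\mu^\top x_u\le5\eta V_t/\beta,\qquad \mathbb E_{p_t}\|x_u\|^2_{B^{-1}}\le20V_t,\qquad \mathbb E_{q_t}\|x_u\|^2_{B^{-1}}\le22V_t.\tag{7}$$
The last bound also uses $B^{-1}\preceq eA^{-1}$.

For $p_t$ and $i=\hat a_t$, the first term in Proposition 4 is nonnegative. Thus $\mathbb E_{p_t}\|b_{\hat a_t}-m_u\|^2_{B^{-1}}\le8V_t$, and so $\|b_{a_t^*}-b_{\hat a_t}\|^2_{B^{-1}}\le56V_t$. Because $\hat a_t$ is greedy,
$$\mu^\top(b_{a_t^*}-b_{\hat a_t})\le\kappa\sqrt{56V_t}.\tag{8}$$

**Drift of the divergence.** Let $U_t=\operatorname{tr}[(A^{-1}-B^{-1})(P_t-Q_t)]$. Then $\mathbb E_tU_t=\alpha\sum_u(p_t-q_t)(w_A-w_B)$. Up to a term that does not depend on $u$,
$$\log(p_t/q_t)=-\beta\psi_u-\eta(w_A-w_B).$$
Using $(p-q)\log(p/q)\ge2(p-q)^2/(p+q)$ and completing the square, we obtain
$$\frac\eta\alpha\,\mathbb E_tU_t=-\beta\sum_u(p_t-q_t)\psi_u-\sum_u(p_t-q_t)\log\frac{p_t}{q_t}\le\frac{\beta^2}8\sum_u(p_t+q_t)\psi_u^2 .$$
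This is the self-correction: only the estimation error can push the two designs apart, and it enters squared. By (5)–(7), the sum of $\mathbb E_tU_t$ over any set of free rounds with $\rho(A,B)\le\tau$ is at most $Cc_0^2\tau^2$.

**Fluctuation.** In such rounds put $Y_t=(w_A-w_B)(u_t)$, so that $U_t-\mathbb E_tU_t=Y_t-\mathbb E_tY_t$. In all other rounds put $Y_t=0$. When $\rho(A,B)\le\tau$ we have $|w_A-w_B|\le2\tau w_B$. Therefore
$$|Y_t|\le2\tau\omega,\qquad \mathbb E_tY_t^2\le4\tau^2\omega\,\alpha\mathbb E_{p_t}w_B .$$
Let $\chi=20L/\tau^2$. Then $|\chi Y_t|\le1$, so $\mathbb E_te^{\chi Y_t}\le\exp(\chi\mathbb E_tY_t+\chi^2\mathbb E_tY_t^2)$. By Ville's inequality and (5), outside a further event of probability $\delta/4$, every partial sum of $Y_t-\mathbb E_tY_t$ is at most
$$\chi\sum\mathbb E_tY_t^2+L/\chi\le480c_0\tau^2+\tau^2/20 .$$

**Induction.** Suppose $\rho\le\tau$ at all times before $t$. Forced rounds do not increase $D$, by Lemma 1(b). In free rounds, the two squared terms of Lemma 1(c) add up to at most $4\omega dL\le4c_0\tau^2$, by (3). Hence, for small $c_0$,
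$$4D(A_t,B_t)\le\big(\tfrac1{20}+Cc_0\big)\tau^2\le\tfrac4{10}\tau^2 .$$
Lemma 1(a) gives $\rho(A_t,B_t)\le\tau$.

**Regret.** By (3) there are at most $2dL/\omega$ forced rounds, each costing at most 2. By (5), (7), (8) and Cauchy–Schwarz, the conditional expected regrets of the free rounds sum to at most
$$45\eta dL/\beta+\kappa\sqrt{504\,TdL/\alpha}\le Cd^{3/4}L^{3/2}\sqrt{T/\tau}.$$
Since $e^{y/2}\le1+y$ on $[0,2]$, with probability at least $1-\delta/4$ their realized sum is at most twice this quantity plus $2L$. ∎

Taking $\tau=(dL)^{-1/2}$ gives regret $\tilde O(d\sqrt T+d^3)$. For this choice, Lemma 2 shows that for each fixed $x$ and $s$,
$$\mathbb P\Big(|x^\top(\hat\mu_T-\mu)|>(9s+21)\|x\|_{B_T^{-1}}\Big)\le2e^{-s^2/2}+2\delta.\tag{9}$$
The multiplier does not depend on $d$, $N$ or $T$.

We always have $\rho(A_T,B_T)^2\le d\log^2(1+T)$. Running SPOSE with tolerance $\tau/2$ and $\delta=\tau^2/(2dT^2)$ therefore gives $\mathcal I\le\tau$, with the bound of Theorem 5 on the expected regret. The next theorem, proved in the Supplementary Materials, shows that no choice of sampling distributions does substantially better.

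**Theorem 6.** Let $\tau\le1$ and $T\ge Cd^{7/2}/\tau^3$. Any algorithm with $\mathcal I\le\tau$ on all two-armed instances has $\mathbb ER(T)\ge c\,d^{3/4}\sqrt{T/\tau}$ on one of them.

For $\tau\le d^{-1/2}$ and $T\ge Cd^{7/2}/\tau^3$, the optimal regret at instability $\tau$ is thus $\tilde\Theta(d^{3/4}\sqrt{T/\tau})$.

## 5 Comparison with GBOSE

We compare the two algorithms through their worst cases rather than by simulation. Table 1 summarizes the results for large $T$.

| Algorithm | $N$ | Instability | Standard errors in a fixed direction | Regret |
|---|---|---|---|---|
| GBOSE, $\lambda=1$, $\gamma=\tilde\Theta(d^2)$ | 2 | $\le d^{-1/2}$ | $O(1)$ | $\tilde O(d^{5/2}\sqrt T)$ |
| GBOSE, any $\gamma,\lambda\ge1$ | 3 | $\Omega(\sqrt d)$ | $\Omega(\sqrt d)$ | $\Omega(d\sqrt T)$ |
| SPOSE | any | $\le d^{-1/2}$ | $O(1)$ | $\tilde O(d\sqrt T)$ |

*Table 1: Worst-case behavior. The regret in the first row is the bound $\tilde O(\gamma\sqrt{dT})$ from the proof of Theorem 8 of Chowdhury et al. (2023).*

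With two arms, the direction that the filter tests is also the direction that gets measured. This makes GBOSE self-correcting.

**Theorem 7.** Let $N=2$, $\lambda=1$, $\tau\le d^{-1/2}$ and $\gamma\ge7200\,dL^{3/2}/\tau^2$. For every instance there are nonrandom $A_t$ such that GBOSE satisfies $\max_t\rho(A_t,B_t)\le\tau$ with probability at least $1-\delta$. In particular, (9) holds when $\gamma\ge7200\,d^2L^{5/2}$.

*Proof.* Let $z=(b_1-b_2)/2$, $w_A=\|z\|^2_{A_{t-1}^{-1}}$ and $w_B=\|z\|^2_{B_{t-1}^{-1}}$. GBOSE adds $zz^\top$ to $B$ exactly when $|\hat\mu_{t-1}^\top z|\le\gamma\sqrt{w_B}$. Starting from $A_0=I$, add $zz^\top$ to $A$ exactly when $|\mu^\top z|\le\gamma\sqrt{w_A}$.

Work on $\mathcal E$ and suppose $\rho\le\tau$ so far. Then $w_A$ and $w_B$ are within a factor 3 of each other. If both matrices are updated, or neither is, the increment $\Delta D$ is at most 0. For the other cases we use Lemma 1(c), together with $|\mu^\top z|\le1$ and $1\le\kappa\le\gamma/2$.

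If only $B$ is updated, then $\gamma\sqrt{w_A}<|\mu^\top z|\le(\gamma+\kappa)\sqrt{w_B}$. Hence $w_B\le3/\gamma^2$ and
$$4\Delta D\le w_A-w_B+w_B^2\le6(\kappa/\gamma)w_B .$$
If only $A$ is updated, then $(\gamma-\kappa)\sqrt{w_B}<|\mu^\top z|\le\gamma\sqrt{w_A}$. Hence $w_A\le12/\gamma^2$ and
$$4\Delta D\le w_B-w_A+w_A^2\le18(\kappa/\gamma)w_A .$$
Summing with (3) gives $D(A_t,B_t)\le12\kappa dL/\gamma\le\tau^2/10$. Lemma 1(a) completes the induction. ∎

With three arms, the filter can test $b_1-b_2$ in order to decide whether $b_3-b_2$ or $b_3-b_1$ is measured. A tiny disagreement about the first direction then builds a large discrepancy in the others.

**Theorem 8.** Let $\gamma,\lambda\ge1$, let $d$ be even, and let $T\ge Cd^2\lambda\gamma^2$. There are a three-armed instance and a fixed vector $\mathbf x\ne0$ for which GBOSE has $\mathcal I\ge c\sqrt d$ and
$$\mathbb P\Big(\mathbf x^\top(\hat\mu_T-\mu)\le-c\sqrt d\,\|\mathbf x\|_{B_T^{-1}}\Big)\ge1-e^{-cd}.$$

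*Proof.* Fix a small absolute constant $\xi>0$, and then a large absolute constant $C_0$. Constants in $O(\cdot)$ depend on neither. Put
$$n=2\lceil C_0d\lambda\gamma^2\rceil,\qquad g=\lambda+n,\qquad h=\lfloor\xi\sqrt g\rfloor .$$
We first work in $\mathbb R^2$, with $\mu=\gamma g^{-1/2}(1,-\frac13)$ and $x=(1,3)$. Take $\varepsilon_t=0$ and $v(t)=\zeta_t-\bar b_t^\top\mu$, where $\zeta_t\in\{0,\frac12\}$ is specified below.

**Stage 1: a small random error.** Offer the arms $(e_2,-e_2,-e_2)$ for $n$ rounds, and then $(e_1,-e_1,-e_1)$ for $n$ rounds. In the second half of the $e_2$ rounds, take $\zeta_t=\frac12$ until the second coordinate $W$ of $M_t$ reaches $\pm h$. In every other round of the construction take $\zeta_t=0$.

No arm is filtered in this stage. Indeed, $B$ is diagonal with entries at most $g$, and $B_{22}\ge g/2$ whenever $W\neq0$. So (1) gives
$$|\hat\mu_1|\sqrt{B_{11}}\le\gamma,\qquad|\hat\mu_2|\sqrt{B_{22}}\le\gamma/3+\sqrt2\,\xi\le\gamma .$$
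The stage ends with $B=gI$ and $M=We_2$.

Here $W$ is a stopped symmetric walk with steps $\pm\frac12$. Such a walk needs $4h^2$ steps on average to reach $\pm h$, so $\mathbb P(|W|\ne h)\le16\xi^2$. Call the outcomes $W=\pm h$ the *runs* $\pm$. In each of them, $(B,\hat\mu)$ evolves deterministically from now on.

**Stage 2: amplification.** This stage lasts $\lfloor\xi g\rfloor$ rounds. Throughout it, for every value of $W$,
$$B=g(I+\Gamma)\ \text{ with }\ 0\preceq\Gamma\preceq\xi I,\qquad \tilde\mu:=\sqrt g\,\hat\mu/\gamma=(1,-\tfrac13)+O(\xi).$$
A vector $w$ is certified exactly when $\phi(w):=\tilde\mu^\top w-\|w\|_{(I+\Gamma)^{-1}}>0$.

For $\Gamma=0$ and $\tilde\mu=(1,-\frac13)$, the function $\phi(1,y)=1-y/3-\sqrt{1+y^2}$ vanishes at $y=0$ with slope $-\frac13$. It is also the case that $\phi$ is strictly negative at $(-1,0)$, $\pm(0,1)$, $\pm(1,1)$ and $\pm(1,-1)$. For small $\xi$, continuity and the implicit function theorem give two facts:

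- No vector in a fixed neighborhood of those seven points is certified.
- For $y$ in a fixed neighborhood of 0, the vector $(1,y)$ is certified exactly when $y<y^*$. The threshold $y^*$ is $O(\xi)$ and is real-analytic in $(\Gamma,\tilde\mu)$.

Let $y^+$ and $y^-$ be the thresholds of the two runs. They differ at the start of the stage. To see this, note that the two functions $\phi(1,y)$ then agree only at $y=0$, where both equal $-\lambda/g\ne0$.

Suppose $y^+\ne y^-$ before some round. Let $y$ be their midpoint, $\sigma=\operatorname{sign}(y^--y^+)$, $f=(1,y)$ and $f_\perp=(-y,1)$. For a scale $s\in[\frac14,\frac12]$, offer the right triangle
$$b_1=0,\qquad b_2=-sf,\qquad b_3=s\sigma f_\perp .$$
Arms 1 and 3 always survive. Run $\sigma$ does not certify $f$, so it keeps arm 2 and plays the hypotenuse $(2,3)$. The other run discards arm 2 and plays $(1,3)$. Thus $B^+-B^-$ changes by
$$\frac{s^2}4\big(\sigma ff^\top+ff_\perp^\top+f_\perp f^\top\big).$$
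It follows that $x^\top(B^+-B^-)e_2$ increases by $\frac{s^2}4(1+O(\xi))\ge\frac1{100}$, whatever the sign $\sigma$.

These decisions do not depend on $s>0$. The two updated thresholds are analytic in $s\in[0,\frac12]$ and differ at $s=0$, so they coincide for only finitely many $s$. Choose any other $s\in[\frac14,\frac12]$ and continue. This defines a nonrandom context sequence, at the end of which
$$x^\top(\Gamma^+-\Gamma^-)e_2\ge\xi/200.\tag{10}$$

**Bias.** Let $Y=x^\top(\hat\mu-\mu)$ at the end of Stage 2. By (1) and $(I+\Gamma)^{-1}=I-\Gamma+O(\xi^2)$,
$$gY=3W-W\,x^\top\Gamma e_2+O(\xi^2h)+O(\lambda\gamma/\sqrt g).$$
For large $C_0$, the last term is $O(\xi^2h)$. We have $\mathbb EW=0$, and the two runs have equal probability, at least $\frac14$ each. The remaining outcomes contribute $O(\xi^3h)$ to $\mathbb E[Wx^\top\Gamma e_2]$. By (10),
$$g\,\mathbb EY\le-\xi h/800+O(\xi^2h).$$
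For small $\xi$ this gives $\mathbb EY\le-c/\sqrt g$, while $|Y|\le C/\sqrt g$ always.

**Many planes.** Repeat the construction in $d/2$ orthogonal coordinate planes, one after another, and offer zero vectors in all remaining rounds. This takes at most $Cd^2\lambda\gamma^2$ rounds. Since $\|\mu\|_2^2=\frac59d\gamma^2/g\le\frac14$, Assumption 2 holds. The matrix $B_t$ is block diagonal, so the planes evolve independently.

Let $\mathbf x=(x,\dots,x)$. By Hoeffding's inequality there is an absolute $c_1\in(0,1)$ such that, with probability at least $1-e^{-cd}$,
$$\mathbf x^\top(\hat\mu_T-\mu)\le-c_1\sqrt{d/g}\,\|\mathbf x\|_2\le-c_1\sqrt d\,\|\mathbf x\|_{B_T^{-1}}.\tag{11}$$
Finally, take two independent executions. In each plane they follow opposite runs with probability at least $\frac18$, and by (10) their blocks are then at $\rho$-distance at least $c$. Since $\rho^2$ adds over blocks, (2) gives $\mathcal I\ge c\sqrt d$. ∎

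Theorem 8 includes the default parameters of GBOSE once $T$ is large. It also shows that shrinking the radius cannot improve the regret rate.

**Corollary 9.** Let $d$ be even and $T\ge Cd^7$. For all $\gamma,\lambda\ge1$, which may depend on $d$ and $T$, there is a three-armed instance on which GBOSE has $\mathbb ER(T)\ge c\,d\sqrt T$.

*Proof.* "Arms $\pm w$" will mean $(w,-w,-w)$. In the first two cases take $v=\varepsilon=0$.

*Case $\gamma\ge c_1\sqrt d/4$.* For each $j$, offer $\pm e_j$ for $\lfloor T/d\rfloor$ rounds, with $\mu_j=c_1d/(4\sqrt T)$. After $k$ such rounds, $|\hat\mu_j|\sqrt{B_{jj}}\le\mu_j\sqrt k\le\gamma$. So GBOSE always randomizes, and it loses $\mu_j$ per round in expectation.

*Case $\lambda\ge d^4$.* Offer $\pm(d/\sqrt T)e_1$ throughout, with $\mu=e_1$. Then $|\hat\mu_1|\sqrt{B_{11}}\le d^2/\sqrt\lambda\le\gamma$. Again GBOSE always randomizes, and it loses $d/\sqrt T$ per round.

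*Remaining case.* The construction of Theorem 8 now fits into $T/2$ rounds, and $g\le T/d$. After it, offer $\pm w$ with $v=\varepsilon=0$, where
$$w=\frac12\Big(\frac{\mathbf x}{\|\mathbf x\|_2}+\frac{c_1}{2\gamma}\frac{\mu}{\|\mu\|_2}\Big).$$
We have $\mathbf x^\top\mu=0$ and $\|\hat\mu\|_2\le\gamma\sqrt{d/g}$. On the event (11),
$$w^\top\hat\mu\le-\tfrac{c_1}4\sqrt{d/g}<-\gamma\|w\|_{B^{-1}},\qquad\text{whereas}\qquad w^\top\mu\ge\tfrac{c_1}6\sqrt{d/g}\ge\tfrac{c_1}6\,d/\sqrt T .$$
GBOSE discards the optimal arm $w$. Its surviving arms are identical, so it never updates again and repeats the mistake for at least $T/2$ rounds. ∎

## 6 Conclusion

The extension of BOSE's fair coin to many arms preserves its regret bound but loses a property of the two-armed algorithm: a larger radius no longer makes the design stable. Scoring pairs, instead of filtering arms, restores stability for any number of arms at the optimal regret $\tilde\Theta(d^{3/4}\sqrt{T/\tau})$.

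Three limits remain. The three-armed instance is a worst case, with finely tuned contexts, an adaptive confounder and no observation noise. Theorem 7 uses a radius larger than the default, and we have not shown that its threshold is sharp. The upper bound of Theorem 5 is proved only for $\tau\le d^{-1/2}$.

## Supplementary Materials

### Proof of Theorem 6

Suppose that $\mathcal I\le\tau$ and $\mathbb ER(T)\le R:=c_2d^{3/4}\sqrt{T/\tau}$ on all two-armed instances. We derive a contradiction when the absolute constant $c_2$ is small.

**The instances.** Let $n=\lfloor T/d\rfloor$. Block $j$ consists of $n$ rounds with arms $\pm e_j$, and any leftover rounds offer zero vectors. Take $\mu\in[-d^{-1/2},d^{-1/2}]^d$ and $v(t)=-\bar b_t^\top\mu$. Let the noise be i.i.d. with density $f(y)=\cos^2(\pi y/2)$ on $[-1,1]$. Then $r_t=X_t^\top\mu+\varepsilon_t$.

Let $S_j=\sum_tX_{t,j}^2$ and $Y_j=\log(1+S_j)$, and let $R_j$ be the expected regret in block $j$. Since $B_T=\operatorname{diag}(1+S_j)$, inequality (2) gives $\sum_j\operatorname{Var}Y_j\le2\tau^2$. Also $\sum_jR_j\le R$.

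Define
$$\bar R=\frac{10R}d,\quad\bar V=\frac{20\tau^2}d,\quad S_0=e^{18}(1+2\bar V\bar R^2),\quad\theta_1=\frac1{8\pi\sqrt{S_0}},\quad\theta_2=\frac1{\bar V\bar R}.$$
If the constant in the condition on $T$ is large relative to $c_2^{-2}$, then $\bar V\bar R\ge\sqrt d$. It follows that $\bar V\bar R^2\ge d^2/20$ and $\theta_1,\theta_2\le d^{-1/2}$.

**Reduction to one coordinate.** Let $\nu$ be the equal mixture of five laws: the point masses at $0$, $\theta_1$, $-\theta_1$ and $\theta_2$, and the law $\nu_0$ with density $1/(2\sqrt{\theta_2\theta})$ on $(0,\theta_2]$.

Average the inequality $\sum_j[R_j/R+\operatorname{Var}Y_j/(2\tau^2)]\le2$ over $\mu\sim\nu^{\otimes d}$. This yields an index $j$ and values of the other coordinates such that, under each of the five laws for $\theta=\mu_j$, the mean of $R_j$ is at most $\bar R$ and the mean of $\operatorname{Var}Y_j$ is at most $\bar V$. Fix these. Write $S=S_j$, $Y=Y_j$ and $V(\theta)=\operatorname{Var}_\theta Y$, and write $R_j(\theta)$ for the regret of the block.

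**The design cannot change quickly with $\theta$.** The likelihood depends on $\theta$ only through the product of $f(r_t-\theta X_{t,j})$ over block $j$. The density $f$ is continuously differentiable with compact support, so we may differentiate under the integral. Its Fisher information is $\pi^2$.

The score $-\sum_tX_{t,j}(f'/f)(\varepsilon_t)$ is a sum of martingale differences, with variance $\pi^2\mathbb E_\theta S$. A round that puts probability $p$ on the worse arm has expected regret $2|\theta|p$ and $\mathbb EX_{t,j}^2\le4p$. Hence $\mathbb E_\theta S\le2R_j(\theta)/|\theta|$. By Cauchy–Schwarz, for $\theta>0$,
$$\Big|\frac{\partial}{\partial\theta}\mathbb E_\theta Y\Big|\le\pi\sqrt{2V(\theta)R_j(\theta)/\theta}.$$
Integrating, and applying Cauchy–Schwarz under $\nu_0$, gives
$$|\mathbb E_{\theta_2}Y-\mathbb E_0Y|\le2\sqrt2\,\pi\sqrt{\theta_2\bar V\bar R}\le9 .$$
By Jensen's inequality, $\mathbb E_{\theta_2}Y\le\log(1+2\bar R/\theta_2)=\log(1+2\bar V\bar R^2)$. Since $2\sqrt{V(0)}\le9$, Chebyshev's inequality now gives $\mathbb P_0(S\le S_0)\ge\frac34$.

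**A small design cannot find the sign.** Let $E_\pm$ be the event that $S\le S_0$ and that arm $\pm e_j$ is played at least $n/2$ times. One of these events, say $E_+$, has $\mathbb P_0(E_+)\ge\frac38$.

On $E_+$ the score equals its truncation to the rounds with $\sum_{t'\le t}X_{t',j}^2\le S_0$. The truncated score has second moment at most $\pi^2S_0$, because $X_t$ is independent of $\varepsilon_t$ given the past. Thus $|\frac{\partial}{\partial\theta}\mathbb P_\theta(E_+)|\le\pi\sqrt{S_0}$, which gives $\mathbb P_{-\theta_1}(E_+)\ge\frac14$. Consequently
$$\bar R\ge R_j(-\theta_1)\ge\theta_1n/4 .$$
Since $S_0\le22e^{18}\bar V\bar R^2$, this implies $\bar R^2\sqrt{\bar V}\ge c\,T/d$, with $c$ independent of $c_2$. But by definition $\bar R^2\sqrt{\bar V}=100\sqrt{20}\,c_2^2\,T/d$. This is a contradiction for small $c_2$. ∎
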